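# THE OPTIMAL DIMENSION-FREE ORDER OF DETERMINISTIC LAGRANGIAN ALGORITHMS FOR NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Rosen–Kreuser algorithm converges quadratically in major iterations. We determine how far this order can be raised. We allow any deterministic algorithm whose major iteration minimizes a Lagrangian plus an arbitrary known convex function, such as the indicator of a polyhedron. The algorithm may use the function values and gradients at all earlier iterates. The problems are strongly convex, are analytic and nondegenerate near the solution, have $m$ active constraints, and are started near the solution. The best order that holds uniformly in the number $n$ of variables is exactly $2$ for every $m\ge2$, and exactly $1+\sqrt2$ for $m=1$. The lower bound for $k$ major iterations requires only $n\ge m+2k+3$.

## 1. INTRODUCTION

A nonlinearly constrained problem can be reduced to a sequence of problems in which a Lagrangian is minimized subject to linear constraints. Quadratic convergence of this sequence was obtained in [Rosen, Kreuser, 72] and [Robinson, 72]. Later work made the method practical and globally convergent [Murtagh, Saunders, 82], [Friedlander, Saunders, 05], and weakened its smoothness assumptions [Izmailov, Kurennoy, 13]. The local order remained two.

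There are reasons to hope for more. For a strongly convex problem, one major iteration with the exact multipliers gives the exact solution, so a better multiplier estimate might raise the order. Rosen and Kreuser end their report by pointing to other ways of computing the multipliers. One could also choose better linear constraints, or interpolate the information from earlier iterations.

We show that with two or more constraints no deterministic combination of these devices raises the order uniformly in the dimension. This holds even for problems that are analytic near the solution and whose Hessians are all nearly the identity. With one constraint the order can be raised to $1+\sqrt2$, and no further.

The closest lower bound we know is that of [Brent, Winograd, Wolfe, 73], which gives the optimal order of scalar root finding with memory. From that theory we take the idea of perturbing a problem by polynomials that vanish at earlier iterates. The use of a new orthogonal direction at each step comes from [Nemirovsky, Yudin, 83]. The order $1+\sqrt2$ is known as the limiting rate of Hermite interpolation in line searches [Tamir, 79], and our algorithm for one constraint applies that interpolation to the dual function.

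The contribution here is the pair of lower bounds. In root finding the algorithm names the point to be evaluated. Here that point solves a subproblem involving the unknown functions, so it moves whenever they are perturbed. We know of no earlier bound on the order attainable with such subproblems. Further comparisons are made in Section 5.

## 2. THE ALGORITHMS AND ASSUMPTIONS

### 2.1 The Problem

We seek the solution $x^*$ of

$$\min_{x\in E^n}\ \phi_0(x)\qquad\text{subject to}\qquad \phi_j(x)\le0,\quad j=1,\dots,m .$$

### 2.2 Definitions

A prime denotes transposition, and norms are Euclidean unless marked otherwise. Put

$$\phi=(\phi_1,\dots,\phi_m)',\qquad J(x)=[\nabla\phi_1(x),\dots,\nabla\phi_m(x)],\qquad \psi(x,\lambda)=\phi_0(x)+\lambda'\phi(x).$$

Derivatives of $\psi$ are taken in $x$. The optimal multiplier vector is $\lambda^*$.

A *request* is a pair $(w,g)$. Here $w=(w_0,\dots,w_m)\ge0$ has $\sum_j w_j=1$, and $g:E^n\to(-\infty,+\infty]$ is proper, closed and convex.

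### 2.3 The Algorithms

A *Lagrangian algorithm* has the following form.

**Step 0:** Evaluate all $\phi_j$ and $\nabla\phi_j$, $0\le j\le m$, at $x^0=0$.

**Step 1:** Choose a request $(w,g)$ by any deterministic rule from all the data obtained so far.

**Step 2:** Obtain the minimizer $x^{k+1}$ of

$$\sum_{j=0}^m w_j\phi_j(x)+g(x).$$

**Step 3:** Evaluate all $\phi_j$ and $\nabla\phi_j$ at $x^{k+1}$, and return to Step 1.

Steps 1–3 form a major iteration. After $k$ of them, the algorithm reports an estimate $\bar x^k$, which may be any function of its data. The rules may depend on $k$, $m$, $n$ and the constants in Section 2.4.

**Remark 2.3.1.** The Rosen–Kreuser algorithm takes $w$ proportional to $(1,\lambda^k)$, and takes $g$ to be the indicator function of the linearized constraints. Robinson's algorithm adds a linear term to $g$. Dual methods, accumulated cutting planes, trust regions and proximal terms are also included.

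**Remark 2.3.2.** Taking $g$ to be the indicator of a point evaluates the functions at that point, at the cost of one major iteration. The subproblem solver is a black box, and its inner iterates are not passed to the algorithm.

### 2.4 Assumptions

The class $\mathcal C(m,n,B,\rho)$ consists of the problems with the following properties.

**2.4.1** Each $\phi_j$ is infinitely differentiable, and $B^{-1}I\preceq\nabla^2\phi_j\preceq BI$ on $E^n$.

**2.4.2** On the open unit ball, each $\phi_j$ agrees with a function that is holomorphic and of modulus at most $B$ on the open unit ball of $\mathbb C^n$.

**2.4.3** $\phi(x^*)=0$, $\ B^{-1}\le\lambda_j^*\le B$, and $\|J(x^*)v\|\ge B^{-1}\|v\|$ for all $v\in E^m$.

**2.4.4** $\|x^*-x^0\|\le\rho$.

Let $\mathcal E_k$ be the infimum, over Lagrangian algorithms, of the supremum of $\|\bar x^k-x^*\|$ over this class.

## 3. OPTIMAL ORDER THEOREM

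**Theorem.** *Let $m\ge1$ and $B\ge m+2$. Put $\tau=1+\sqrt2$ if $m=1$, and $\tau=2$ if $m\ge2$. There are positive constants $\rho_0(m,B)<1$ and $K(m)$ such that, for $0<\rho\le\rho_0$ and $k\ge1$,*

$$\mathcal E_k\le\rho^{\,\tau^k/12}\qquad\text{if } n\ge m, \tag{3.0.1}$$

$$\mathcal E_k\ge\rho^{\,K\tau^k}\qquad\text{if } n\ge m+2k+3. \tag{3.0.2}$$

*The lower bound holds already for problems whose functions are polynomials on the unit ball, whose Hessians are everywhere within $\rho$ of $I$, and whose constraints are all violated at $x^0$.*

Thus $\log_\tau N+O(1)$ major iterations are necessary and sufficient to guarantee an error of at most $\rho^N$ in all dimensions.

**Proof:** The upper bound is proved in Section 4. For the lower bound we modify the problem while the algorithm runs. Five lemmas describe one round of this process. In this section the positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on $m$.

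*Positions.* For a real polynomial $f$ let

$$[f]=\max\{|f(x)|:x\in\mathbb C^n,\ \|x\|\le4\}.$$

This norm is submultiplicative. By Cauchy's estimates, on the real ball of radius $2$ we have $\|\nabla f\|\le[f]$, and the second and third derivatives are $O([f])$.

Fix a smooth function $\chi$ of $\|x\|^2$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Our problems have the form

$$\phi_0=\tfrac12\|x\|^2-\sum_{i=1}^m x_i+\chi P_0,\qquad \phi_j=\tfrac12\|x\|^2+x_j+\chi P_j\quad(1\le j\le m).$$

The $P_j$ are polynomials with $[P_j]\le\epsilon_*$, where $\epsilon_*>0$ is a small constant depending on $m$.

A *position* consists of such a problem, a finite set $S$ of points already evaluated, and a subspace $V$. We require that $V$ contain $S$ and the first $m$ coordinate vectors. We also require that each $P_j$ be a *$V$-polynomial*, meaning that it depends only on the orthogonal projection of $x$ on $V$.

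Let $F(x,\lambda)=(\nabla\psi(x,\lambda),\phi(x))$ and $\mathbf 1=(1,\dots,1)'$. When all $P_j$ vanish, $F(0,\mathbf 1)=0$. The Jacobian $F_0$ at that point is a direct sum of scalars $m+1$ and blocks $\left(\begin{smallmatrix}m+1&1\\1&0\end{smallmatrix}\right)$, so $\|F_0^{-1}\|\le C$.

For small $\epsilon_*$, the map $\mathrm{id}-F_0^{-1}F$ is therefore a contraction, with constant $1/2$, of a fixed ball about $(0,\mathbf 1)$. Its fixed point satisfies the Kuhn–Tucker conditions, and by strong convexity it is $(x^*,\lambda^*)$. Consequently

$$\|x^*\|+\|\lambda^*-\mathbf 1\|+\max_j\sup_x\|\nabla^2\phi_j(x)-I\|\le C\max_j[P_j], \tag{3.0.3}$$

and on that ball

$$\|x-x^*\|+\|\lambda-\lambda^*\|\le C\|F(x,\lambda)\|. \tag{3.0.4}$$

We take $\epsilon_*$ so small that the right side of 3.0.3 is at most $1/8$.

*Four measures of what is still unknown.* Put

$$H=\nabla^2\psi(x^*,\lambda^*),\qquad J=J(x^*),\qquad X=H^{-1}J,\qquad Df=X'\nabla f(x^*)\in E^m .$$

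For small $\epsilon_*$, the singular values of $H$, $J$ and $X$ lie between $c$ and $C$. If $x(\lambda)$ minimizes $\psi(\cdot,\lambda)$, then $-Df$ is the gradient of $f(x(\lambda))$ at $\lambda^*$.

Let $U$ be the set of polynomials $f$ that vanish on $S$ and have $[f]\le1$. Let $U_0$ consist of those that also vanish at $x^*$. Define

$$\delta=\sup_{f\in U}|f(x^*)|,\qquad \gamma=\sup_{f\in U}\|Df\|,$$

$$\alpha=\sup_{q\in U_0}\|Dq\|,\qquad A=\sup_{q_1,q_2\in U_0}\operatorname{area}(Dq_1,Dq_2),$$

where the area is that of the parallelogram spanned by the two vectors. Informally, $x^*$ is still uncertain by $\delta$, and $\lambda^*$ by $\delta\gamma$. For $m\ge2$ we shall show that a major iteration can do little more than square

$$\Theta=\delta\alpha A .$$

All positions considered below have $\delta>0$.

**Lemma 3.1:**

(i) *$\delta\le1$, $\ c\delta\le\alpha\le\gamma\le C$, $\ A\le C$, and $\delta\le\|z-x^*\|$ for every $z\in S$.*

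(ii) *There is a $V$-polynomial $p\in U$ with $|p(x^*)|\ge\delta/4$ and $\|Dp\|\ge\gamma/4$.*

(iii) *If $m\ge2$, then $\Theta\ge c(\delta\alpha)^2$. Moreover, there are $V$-polynomials $q_1,q_2\in U_0$ with $Dq_1\perp Dq_2$ such that the numbers $a_i=\|Dq_i\|$ satisfy*

$$a_1\ge a_2\ge c\delta,\qquad a_1a_2\ge A/4 .$$

**Proof:** The problem is invariant under reflection in $V$. Hence $x^*$ and the columns of $J$ and $X$ lie in $V$. Composing $f\in U$ with the projection on $V$ therefore keeps it in $U$, and changes neither $f(x^*)$ nor $Df$. So all four suprema may be taken over $V$-polynomials.

For a unit vector $v\in E^m$ put

$$\ell_v(x)=v'(X'X)^{-1}X'(x-x^*).$$

Then $\ell_v(x^*)=0$, $\ [\ell_v]\le C$, and $D(f\ell_v)=f(x^*)v$. This gives $\alpha\ge c\delta$. If $m\ge2$, we may choose $v$ orthogonal to any given $Dq$, which gives $A\ge c\delta\alpha$ and hence $\Theta\ge c(\delta\alpha)^2$.

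The bound $\delta\le\|z-x^*\|$ follows from $\|\nabla f\|\le1$ when $\|z\|\le2$, and from $\delta\le1$ otherwise. The rest of (i) is immediate.

For (ii), choose $p_1,p_2\in U$ with $|p_1(x^*)|\ge3\delta/4$ and $\|Dp_2\|\ge3\gamma/4$. If neither has both required properties, their average does.

To finish (iii), choose a pair $q_1,q_2$ giving area at least $A/2$, with $\|Dq_1\|\ge\|Dq_2\|$. Replace $q_2$ by $(q_2-tq_1)/2$, where $|t|\le1$ is chosen to give orthogonality. Then $a_1a_2\ge A/4$ and $a_2\ge A/(4\alpha)\ge c\delta$. ∎

In the next lemmas $\epsilon>0$ is below a small constant depending on $m$. Each modification changes the $P_j$ by $O(\epsilon)$ in norm. We assume that the bounds $[P_j]\le\epsilon_*$ survive these changes, and we arrange this at the end.

The first modification moves the multipliers.

**Lemma 3.2:** *With $p$ from Lemma 3.1, replace $P_0$ by $P_0+\frac12\epsilon p^2$, and mark the quantities of the new position by hats. Values and gradients on $S$ are unchanged, and*

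$$\|\hat\lambda^*-\lambda^*\|\ge c\epsilon\delta\gamma,\qquad \|\hat x^*-x^*\|\le C\epsilon\delta,$$

$$\hat\delta\ge c\delta,\qquad c\gamma\le\hat\gamma\le C\gamma,\qquad \hat A\ge cA .$$

**Proof:** The polynomial $p^2$ and its gradient vanish on $S$. Put $\xi=\hat x^*-x^*$ and $\mu=\hat\lambda^*-\lambda^*$. Since

$$\hat F(x^*,\lambda^*)=(\epsilon p(x^*)\nabla p(x^*),\,0),$$

3.0.4 gives $\|\xi\|+\|\mu\|\le C\epsilon\delta$. In particular $|p(\hat x^*)|\ge\delta/8$, so $\hat\delta\ge\delta/8$. Also

$$\hat J=J+O(\epsilon\delta),\qquad \hat H=H+\epsilon\nabla p(x^*)\nabla p(x^*)'+O(\epsilon\delta).$$

Put $h=\hat H^{-1}\nabla p(x^*)$. The identity $\hat X-X=\hat H^{-1}(\hat J-\hat HX)$ gives

$$\hat X=X-\epsilon h(Dp)'+O(\epsilon\delta).$$

Expanding $\hat F$ about $(\hat x^*,\hat\lambda^*)$ gives

$$\xi=-\epsilon p(x^*)h-\hat X\mu+O(\epsilon^2\delta^2),\qquad \hat J'\xi=O(\epsilon^2\delta^2). \tag{3.2.1}$$

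Write $L(f)=h'\nabla f(x^*)$. For $[f]\le2$ it follows that

$$\hat Df=Df-\epsilon L(f)Dp+O(\epsilon\delta), \tag{3.2.2}$$

$$f(\hat x^*)=f(x^*)-\epsilon L(f)p(x^*)-\mu'\hat Df+O(\epsilon^2\delta^2). \tag{3.2.3}$$

By 3.2.2 and $\delta\le C\gamma$, we have $\hat Df=Df+O(\epsilon\gamma)$. Thus $\|\hat Dp\|\ge\gamma/8$, and $\hat\gamma$ has the stated bounds.

Multiply the first equation in 3.2.1 by $\hat J'$, and use $\hat J'h=\hat Dp+O(\epsilon\delta)$. We obtain

$$\hat J'\hat X\mu=-\epsilon p(x^*)\hat Dp+O(\epsilon^2\delta^2).$$

Hence $\|\mu\|\ge c\epsilon\delta\gamma$.

It remains to bound $\hat A$. We may suppose $m\ge2$, since otherwise $A=0$. For $i=1,2$ put

$$f_i=q_i+t_ip,\qquad t_i=\frac{\epsilon L(q_i)}{1-\epsilon L(p)},$$

so that $\epsilon L(f_i)=t_i$. The terms in $p$ then cancel in 3.2.2 and 3.2.3. Since $\delta\le Ca_i$, we get

$$\hat Df_i=Dq_i+O(\epsilon a_i),\qquad f_i(\hat x^*)=O(\epsilon\delta a_i).$$

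Therefore

$$\hat q_i=f_i-\frac{f_i(\hat x^*)}{p(\hat x^*)}\,p$$

vanishes on $S$ and at $\hat x^*$, has norm at most $2$, and satisfies $\hat D\hat q_i=Dq_i+O(\epsilon a_i)$. These two vectors span an area of at least $a_1a_2/2$. Thus $\hat A\ge cA$. ∎

The second modification uses the error in the requested weights. Given a position, put

$$\Lambda=1+\sum_{j=1}^m\lambda_j^*,\qquad w^*=(1,\lambda^*)/\Lambda .$$

Suppose that $V\ne E^n$, that $(w,g)$ is a request, and that

$$0<\beta\le\epsilon\|w-w^*\|_\infty,\qquad \beta\le\delta. \tag{3.3.1}$$

In particular $\beta\le\epsilon$. Choose an index $l$ that maximizes $|w_l-w_l^*|$, and define

$$b_l=\frac{\beta(1-w_l^*)}{w_l-w_l^*},\qquad b_j=\frac{-\beta w_l^*}{w_l-w_l^*}\quad(j\ne l,\ 0\le j\le m).$$

Then

$$|b_j|\le\epsilon,\qquad \sum_j w_j^*b_j=0,\qquad \sum_j w_jb_j=\beta .$$

Take a unit vector $u\perp V$, and let $p$ be given by Lemma 3.1 for this position. For $\sigma=\pm1$ define

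$$y=u'x,\qquad r_\sigma=y-\sigma\epsilon p,\qquad P_j^\sigma=P_j+\tfrac12(r_\sigma^2-y^2)+\sigma b_jr_\sigma p .$$

This gives two positions, both with set $S$ and subspace $V+\mathbb Ru$. We mark their quantities by $\sigma$.

**Lemma 3.3:** *We have $[P_j^\sigma-P_j]\le C\epsilon$, and values and gradients on $S$ are unchanged. The solution of problem $\sigma$ is*

$$x^\sigma=x^*+\sigma\epsilon p(x^*)u .$$

*Every $V$-polynomial $f$ satisfies $f(x^\sigma)=f(x^*)$ and $D^\sigma f=Df$. Finally,*

$$r_\sigma(x^\sigma)=0,\qquad \|D^\sigma r_\sigma\|\le C\delta,\qquad \gamma^\sigma\le C\gamma .$$

**Proof:** Expanding the definition gives

$$P_j^\sigma-P_j=-\sigma(\epsilon-b_j)\,yp+(\tfrac12\epsilon^2-\epsilon b_j)\,p^2. \tag{3.3.2}$$

Both $y$ and $p$ vanish on $S$, which proves the first sentence.

Let $\Pi$ be the projection on $u^\perp$. In the unit ball,

$$\phi_j^\sigma(x)=\phi_j(\Pi x)+\tfrac12r_\sigma^2+\sigma b_jr_\sigma p,\qquad \psi^\sigma(x,\lambda^*)=\psi(\Pi x,\lambda^*)+\tfrac12\Lambda r_\sigma^2 .$$

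At $x^\sigma$ we have $\Pi x^\sigma=x^*$ and $r_\sigma=0$. So the Kuhn–Tucker conditions hold there with the same multipliers $\lambda^*$.

Put $\bar b=(b_1,\dots,b_m)'$ and $\nu=\nabla r_\sigma(x^\sigma)=u-\sigma\epsilon\nabla p(x^*)$. Then

$$H^\sigma=\Pi H\Pi+\Lambda\nu\nu',\qquad J^\sigma=J+\sigma p(x^*)\nu\bar b' .$$

Multiplication by $H^\sigma$ verifies that

$$X^\sigma=X+\sigma u\bigl(\epsilon Dp+p(x^*)\bar b/\Lambda\bigr)',\qquad (X^\sigma)'\nu=\sigma p(x^*)\bar b/\Lambda .$$

The second formula bounds $D^\sigma r_\sigma$. The first gives $D^\sigma f=Df$ for $V$-polynomials, whose gradients are orthogonal to $u$. It also gives $D^\sigma f=Df+O(\epsilon\gamma)$ for all $f\in U$. ∎

The next lemma shows that no single convex function $g$ can serve both problems well. Let $z_\sigma$ be the answer to the request $(w,g)$ in problem $\sigma$.

**Lemma 3.4:** *For at least one sign $\sigma$ there is a polynomial $f$, vanishing on $S$ and at $x^\sigma$, such that*

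$$[f]\le C,\qquad \|D^\sigma f\|\le C\delta,\qquad |f(z_\sigma)|\ge\beta|p(z_\sigma)| .$$

**Proof:** Suppose first that $\|z_\sigma\|\ge1$ for some $\sigma$. Let $e$ be the unit vector pointing from $x^\sigma$ to $z_\sigma$. Then $f(x)=p(x)\,e'(x-x^\sigma)$ has the required properties.

Now suppose that both answers lie in the open unit ball. We show that $f=4r_\sigma$ works for one of the signs. By Lemma 3.3, only the last inequality is in question.

Write $x=v+yu$ with $v\perp u$. By 3.3.2, in the unit ball,

$$\sum_jw_j\phi_j^\sigma(x)=G(v)+\tfrac12y^2-\sigma(\epsilon-\beta)\,y\,p(v),$$

where

$$G(v)=\sum_jw_j\phi_j(v)+(\tfrac12\epsilon^2-\epsilon\beta)p(v)^2 .$$

The function $G$ does not depend on $\sigma$, and $\nabla^2G\succeq\frac34I$ in the ball.

Write $z_\pm=v_\pm+y_\pm u$, $\ p_\pm=p(v_\pm)$ and $\eta_\pm=r_\pm(z_\pm)$. Thus $y_\pm=\pm\epsilon p_\pm+\eta_\pm$. Put

$$d=\|v_+-v_-\|,\qquad s=p_++p_-,\qquad \eta=\eta_+-\eta_-,\qquad N=|\eta_+|+|\eta_-| .$$

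At $z_\sigma$, the negative gradient of $\sum_jw_j\phi_j^\sigma$ belongs to $\partial g(z_\sigma)$. Monotonicity of $\partial g$ therefore gives

$$\begin{aligned}0\ge{}&(\nabla G(v_+)-\nabla G(v_-))'(v_+-v_-)\\&-(\epsilon-\beta)\bigl(y_+\nabla p(v_+)+y_-\nabla p(v_-)\bigr)'(v_+-v_-)\\&+(y_+-y_-)\bigl(y_+-y_--(\epsilon-\beta)s\bigr).\end{aligned}$$

Since $p\nabla p$ is Lipschitz on the unit ball,

$$\|y_+\nabla p(v_+)+y_-\nabla p(v_-)\|\le C\epsilon d+N .$$

Also $y_+-y_-=\epsilon s+\eta$. Hence

$$0\ge\tfrac12d^2-\epsilon Nd+(\epsilon s+\eta)(\beta s+\eta). \tag{3.4.1}$$

Suppose that both signs fail, so that $|\eta_\pm|<\beta|p_\pm|/4$. We have

$$|p_+|+|p_-|=\max(|s|,|p_+-p_-|)\le\max(|s|,d),$$

and therefore

$$|\eta|\le N<\tfrac14\beta\max(|s|,d).$$

In particular this maximum is positive. If $|s|\ge d$, the right side of 3.4.1 is at least $(\frac9{16}-\frac14)\epsilon\beta s^2>0$. If $d>|s|$, it is at least $(\frac12-2\epsilon\beta)d^2>0$. Both cases contradict 3.4.1. ∎

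Fix the sign given by Lemma 3.4. Add $z=z_\sigma$ to the set $S$, and enlarge the subspace to contain it. Mark the quantities of the resulting position by tildes. The unmarked $\delta,\gamma,A$ still refer to the position before Lemma 3.3.

**Lemma 3.5:** *We have*

$$\tilde\delta\ge c\beta\delta,\qquad \tilde\gamma\le C\gamma, \tag{3.5.1}$$

$$\tilde\gamma\ge c\delta\quad\text{or}\quad\tilde\delta\ge c\delta^2/\gamma. \tag{3.5.2}$$

*If $m\ge2$, then also*

$$\tilde\Theta\ge c(\beta A)^2. \tag{3.5.3}$$

**Proof:** In this proof $D$ means $D^\sigma$. By Lemma 3.3, the polynomials $p,q_1,q_2$ keep their values at the solution and their images under $D$.

If $p(z)=0$, then $\tilde\delta\ge\delta/4$. Otherwise put $t(q)=q(z)/p(z)$. Let $q$ vanish on $S$ and at $x^\sigma$, with $[q]\le C$. Then $t(q)p-q$ vanishes on $S\cup\{z\}$, and its value at $x^\sigma$ is $t(q)p(x^\sigma)$. Thus

$$\tilde\delta\ge c\delta\min(1,|t(q)|). \tag{3.5.4}$$

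Taking $q=f$ proves the first part of 3.5.1. The second follows from Lemma 3.3, since enlarging $S$ cannot increase $\gamma$.

Next take any $\ell_v$ for problem $\sigma$, and put $\zeta=\ell_v(z)$. The polynomial $q=p(\ell_v-\zeta)$ vanishes on $S\cup\{z\}$ and satisfies

$$[q]\le C+|\zeta|,\qquad q(x^\sigma)=-\zeta p(x^\sigma),\qquad Dq=p(x^\sigma)v-\zeta Dp .$$

Recall that $\delta/\gamma\le C$. If $|\zeta|\le\delta/(8\gamma)$, then $\|Dq\|\ge\delta/8$, and so $\tilde\gamma\ge c\delta$. Otherwise

$$\tilde\delta\ge\frac{\delta|\zeta|}{4(C+|\zeta|)}\ge c\delta^2/\gamma .$$

This proves 3.5.2.

Now let $m\ge2$. By Lemma 3.1(iii), applied to the new position, 3.5.3 follows whenever

$$\tilde\delta\tilde\alpha\ge c\beta a_1a_2. \tag{3.5.5}$$

Some nonzero combination $\kappa_1q_1+\kappa_2q_2$ vanishes at $z$. Since $Dq_1\perp Dq_2$, any such combination gives

$$\tilde\alpha\ge\frac{|\kappa_1|a_1+|\kappa_2|a_2}{2(|\kappa_1|+|\kappa_2|)}\ge\frac{a_2}2. \tag{3.5.6}$$

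Decompose the polynomial of Lemma 3.4 as

$$f=\theta_1q_1+\theta_2q_2+q_3,\qquad Dq_3\perp Dq_1,\ Dq_2 .$$

Then $|\theta_i|\le C\delta/a_i\le C$. Hence $[q_3]\le C$, and $q_3$ vanishes on $S$ and at $x^\sigma$.

If $p(z)=0$, or if some $|t(q_i)|$ exceeds $1$, then $\tilde\delta\ge c\delta$. In that case 3.5.5 follows from 3.5.6 and $\beta a_1\le C\delta$.

Otherwise put $t_i=t(q_i)$ and $\bar t=\max_{i\le3}|t_i|\le1$. By 3.5.4 and Lemma 3.4,

$$\tilde\delta\ge c\delta\bar t,\qquad \beta\le|t_3|+C\delta\left(\frac{|t_1|}{a_1}+\frac{|t_2|}{a_2}\right).$$

*Case 1: $|t_3|<\beta/2$.* Then $\delta(|t_2|a_1+|t_1|a_2)\ge c\beta a_1a_2$. Taking $(\kappa_1,\kappa_2)=(t_2,-t_1)$ in 3.5.6 gives

$$\tilde\alpha\ge\frac{|t_2|a_1+|t_1|a_2}{4\bar t},$$

and 3.5.5 follows.

*Case 2: $|t_3|\ge\beta/2$.* Choose $i$ with $|t_i|=\bar t$. The two polynomials $q_j-(t_j/t_i)q_i$, $j\ne i$, have norm at most $C$. They vanish on $S$, at $z$, and at $x^\sigma$.

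Project their images under $D$ on the plane spanned by $Dq_1$ and $Dq_2$. For each of $i=1,2,3$, the projections span an area of exactly $a_1a_2|t_3|/\bar t$. Projection does not increase area, so $\tilde A\ge c\beta a_1a_2/\bar t$. Therefore

$$\tilde\Theta=\tilde\delta\tilde\alpha\tilde A\ge c\,\delta\beta a_1a_2^2\ge c(\beta a_1a_2)^2,$$

again because $\beta a_1\le C\delta$. ∎

*Completion of the proof of 3.0.2.* Fix an algorithm. Begin with $S=\emptyset$, with $V$ spanned by the first $m$ coordinate vectors, and with

$$P_0=0,\qquad P_1=\dots=P_m=c_1\rho .$$

Initially $\delta=1$ and $\gamma\ge c$, and $\Theta\ge c$ if $m\ge2$.

We play rounds $i=0,\dots,k+1$. Round $0$ treats the evaluation at $x^0$ as a request, as in Remark 2.3.2. Rounds $1,\dots,k$ answer the requests of the algorithm. Round $k+1$ treats an evaluation at $\bar x^k$ as one more request.

In round $i$ we use $\epsilon=\epsilon_i=c_2\rho\,2^{-i}$. Choose $c_1$ small, and then choose $c_2$ so small that the total change in each $P_j$ has norm at most $c_1\rho/2$. This keeps $[P_j]\le\epsilon_*$. By 3.0.3 and $B\ge m+2$, every problem that occurs belongs to $\mathcal C(m,n,B,\rho)$. Its Hessians are within $\rho$ of $I$, and $\phi_j(0)>0$ for $j\ge1$.

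Let $(w,g)$ be the current request. Since $\lambda_j^*=w_j^*/w_0^*$ and $w_0^*\ge c$, the vectors $w^*$ and $\hat w^*$ in Lemma 3.2 differ by at least $c\epsilon\delta\gamma$. So in at least one of the two positions, the optimal weights differ from $w$ by at least $c_3\epsilon\delta\gamma$ in the maximum norm.

Select that position, and apply Lemmas 3.3–3.5 to it with $\beta=c_3\epsilon^2\delta\gamma$. Condition 3.3.1 holds there for small $\epsilon$. A direction $u$ is available, because $\dim V\le m+2i<n$. We answer the request with $z$.

Later modifications preserve all values and gradients at $z$. The unique minimizer in Step 2 is characterized by

$$-\sum_jw_j\nabla\phi_j(z)\in\partial g(z),$$

so every answer remains correct. When run on the final problem, the algorithm therefore makes exactly these requests and receives exactly these answers.

Let tildes now denote the quantities at the end of a complete round.

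*Suppose $m\ge2$.* Lemmas 3.2 and 3.5, together with $\gamma\ge\alpha$, give

$$\tilde\Theta\ge c\epsilon_i^4(\delta\gamma A)^2\ge c\epsilon_i^4\,\Theta^2 .$$

Thus $M=\log(1/\Theta)$ satisfies

$$\tilde M\le\tau M+C(i+1)\log(1/\rho). \tag{3.6.1}$$

*Suppose $m=1$.* Put $s=\log(1/\delta)$ and $t=\log(1/\gamma)$. Let $\lesssim$ denote inequality up to an additive term $C(i+1)\log(1/\rho)$. Lemmas 3.1, 3.2 and 3.5 give

$$\tilde s\lesssim2s+t,\qquad 0\lesssim t\lesssim\tilde t\lesssim\tilde s,$$

and either $\tilde t\lesssim s$ or $\tilde s\lesssim2s-t$. Define

$$M_1=s+\frac t\tau,\qquad M_2=\frac{\sqrt2}\tau(2s-t),\qquad M=\max(M_1,M_2).$$

We use $s,\tilde s\ge0$, $\ 2+1/\tau=\tau$ and $4\sqrt2<\tau^2$. If $\tilde t\lesssim s$, then

$$\tilde M_1\lesssim\tau s+t=\tau M_1,\qquad \tilde M_2\lesssim\frac{\sqrt2}\tau(4s+t)\lesssim\tau M_1 .$$

If $\tilde s\lesssim2s-t$, then

$$\max(\tilde M_1,\tilde M_2)\lesssim\sqrt2\,\tilde s\lesssim\tau M_2 .$$

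So 3.6.1 holds for $m=1$ as well.

In both cases $M\le C$ initially, and $\log(1/\delta)\le M+C$ always. Since $\sum_i(i+1)\tau^{-i}$ converges, 3.6.1 gives

$$\log(1/\delta)\le K\tau^k\log(1/\rho)$$

after the last round. At that point $\bar x^k\in S$, so Lemma 3.1(i) gives $\|\bar x^k-x^*\|\ge\delta\ge\rho^{K\tau^k}$. ∎

## 4. ALGORITHMS THAT ATTAIN THE BOUNDS

We now prove 3.0.1. In this section constants depend on $m$ and $B$, but not on $n$, and $\rho$ is sufficiently small. Both algorithms report $\bar x^k=x^k$.

### 4.1 Two or More Constraints

We use the Rosen–Kreuser algorithm in the form given in Section 5 of their report, where linearized constraints with positive multipliers are imposed as equalities. Its quadratic convergence is known. We include a short proof to show that the constants do not depend on $n$.

Let $\lambda^k$ minimize $\|\nabla\psi(x^k,\lambda)\|$. Let $x^{k+1}$ minimize $\psi(\cdot,\lambda^k)$ on the affine set

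$$\phi(x^k)+J(x^k)'(x-x^k)=0 .$$

Suppose that $e=\|x^k-x^*\|$ is small. Then $\lambda^k-\lambda^*=O(e)$, so $\lambda^k>0$. The projection $z$ of $x^*$ on the affine set satisfies $z-x^*=O(e^2)$. Hence

$$\nabla\psi(z,\lambda^k)=J(x^k)(\lambda^k-\lambda^*)+O(e^2).$$

The vector $v=x^{k+1}-z$ is orthogonal to the columns of $J(x^k)$ and to $\nabla\psi(x^{k+1},\lambda^k)$. Strong convexity gives

$$B^{-1}\|v\|^2\le-v'\nabla\psi(z,\lambda^k)\le Ce^2\|v\| .$$

Thus $\|x^{k+1}-x^*\|\le Ce^2$, where we may take $C\ge1$. By induction,

$$\|x^k-x^*\|\le(C\rho)^{2^k}\le\rho^{2^{k-1}} .\qquad∎$$

### 4.2 One Constraint

Here we take $g=0$. A major iteration with multiplier $\lambda$ returns the minimizer $x(\lambda)$ of $\psi(\cdot,\lambda)$. It therefore gives the dual function and its derivative,

$$d(\lambda)=\psi(x(\lambda),\lambda),\qquad \dot d(\lambda)=\phi_1(x(\lambda)).$$

Let $\lambda^1$ be the least squares multiplier at $x^0$, and let $\lambda^2=\lambda^1+\rho$. For $k\ge2$, let $Q_k$ be the polynomial of degree less than $2k$ that matches $d$ and $\dot d$ at $\lambda^1,\dots,\lambda^k$. Let $\lambda^{k+1}$ be a real zero of $\dot Q_k$ nearest to $\lambda^k$. The iterates are $x^k=x(\lambda^k)$.

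If a multiplier is repeated, then $\dot d$ vanishes there and the solution has been found. So we may suppose that the multipliers are distinct.

By 2.4.2 and Cauchy's estimates, there are constants $r,r_1>0$ such that, for complex $|\lambda-\lambda^*|<2r$, the map

$$x\mapsto x-H^{-1}\nabla\psi(x,\lambda)$$

is a contraction, with constant $1/2$, of the complex ball $\|x-x^*\|\le r_1$. Hence $x(\lambda)$ and $d(\lambda)$ extend holomorphically to this disc, with

$$|d(\lambda)|\le C,\qquad \|x(\lambda)-x^*\|\le C|\lambda-\lambda^*| .$$

We have $\dot d(\lambda^*)=0$ and $\ddot d(\lambda^*)=-J'H^{-1}J\le-c$. Consequently

$$\frac{\dot d(\lambda)}{\lambda^*-\lambda}\ge c_0>0\qquad\text{for real }\lambda\text{ with }0<|\lambda-\lambda^*|\le c. \tag{4.2.1}$$

Choose $R_1=R_2=C\rho$ to bound the first two multiplier errors. For a large constant $\Gamma$, define

$$R_{k+1}=R_k\prod_{i<k}(\Gamma R_i)^2\qquad(k\ge2).$$

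We take $\rho$ so small that $\Gamma R_1\le\rho^{1/2}$. The $R_k$ are then nonincreasing.

Suppose that $|\lambda^i-\lambda^*|\le R_i$ for $i\le k$. With $\pi(\lambda)=\prod_{i\le k}(\lambda-\lambda^i)$, Hermite's remainder formula expresses $d(\lambda)-Q_k(\lambda)$ as $\pi(\lambda)^2$ times the Cauchy integral of $d/\pi^2$ over the circle of radius $r$ about $\lambda^*$.

For $|\lambda-\lambda^*|\le3R_k$, this integral and its derivative are at most $C^k$ in modulus. Moreover $|\lambda-\lambda^i|\le4R_i$, and $R_k$ is the smallest of the $R_i$. Hence

$$|\dot d(\lambda)-\dot Q_k(\lambda)|\le C^kR_k\prod_{i<k}R_i^2<c_0R_{k+1}.$$

The last inequality holds for a fixed large $\Gamma$, because $2(k-1)\ge k$.

By 4.2.1, $\dot Q_k$ changes sign between $\lambda^*-R_{k+1}$ and $\lambda^*+R_{k+1}$. It has no real zero with $R_{k+1}\le|\lambda-\lambda^*|\le3R_k$. A zero nearest to $\lambda^k$ is within $2R_k$ of $\lambda^k$, and so within $3R_k$ of $\lambda^*$. It is therefore within $R_{k+1}$ of $\lambda^*$, which completes the induction.

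The numbers $T_k=\log(1/(\Gamma R_k))$ satisfy

$$T_1=T_2\ge\tfrac12\log(1/\rho),\qquad T_{k+1}=2T_k+T_{k-1}\quad(k\ge2).$$

They are proportional to $1,1,3,7,17,41,\dots$, and $T_k\ge T_1\tau^{k-2}$ with $\tau=1+\sqrt2$. Since $2\tau^2<12$,

$$\|x^k-x^*\|\le\Gamma R_k\le\rho^{\tau^k/12}.\qquad∎$$

## 5. EXTENSION AND COMPARISON

In 3.0.2 the problem depends on $k$. In infinite dimensions one problem serves for all $k$, so the result also bounds the R-order of convergence in the usual asymptotic sense.

**Corollary.** *Let $m,B,\rho,\tau$ be as in the theorem, and replace $E^n$ by the Hilbert space $\ell^2$. For every Lagrangian algorithm there is a problem satisfying 2.4.1–2.4.4 on which*

$$\|x^k-x^*\|\ge\tfrac12\rho^{K\tau^k}\qquad\text{for all }k\ge1 .$$

**Proof:** Use polynomials in finitely many continuous linear functionals. The lemmas are unchanged, and a new direction $u$ always exists. The rounds can therefore continue indefinitely, each answering the next request of the algorithm.

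The $P_j$ converge in the norm $[\cdot]$. The limit problem satisfies the assumptions and has the same values and gradients at every iterate. By 3.0.4, its solution is the limit of the successive solutions.

After round $k$, the distance from $x^k$ to the current solution is at least $\rho^{K\tau^k}$. A modification in a later round $i$ moves the solution by at most $C\epsilon_i\delta$. By Lemma 3.1(i), this is at most $C\epsilon_i$ times its current distance from $x^k$. Since $\sum_i\epsilon_i$ is small, at least half of the distance remains. ∎

The hard problems lie in the region covered by the Kantorovich-type test of [Rosen, Kreuser, 72]. On the ball of radius $1/(4\sqrt m)$, the constants in their assumptions stay bounded as $\rho\to0$. The initial constraint violation and Lagrangian gradient are $O(\rho)$. The obstruction thus comes neither from ill-conditioning nor from a poor starting point.

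Lower bounds are known for related models:

- [Arjevani, Shamir, Shiff, 19] proves a doubly logarithmic bound for unconstrained second-order methods.
- [Zhang, Lan, 22] proves bounds for first-order methods with nonlinear constraints.
- [Klein, Young, 15] counts Lagrangian minimizations for packing and covering problems, where the number of linear constraints grows with the accuracy.

The first two concern evaluation at chosen points, and the third does not concern local order. Our bound allows exact subproblem solutions, keeps $m$ fixed, and identifies the base of the outer logarithm.

Some condition on the dimension is necessary in the theorem. For $n=m=1$ the problem is scalar root finding, where values and first derivatives permit order $3$ [Brent, Winograd, Wolfe, 73]. We have not determined the optimal order for other fixed $n$, or for the subclass of quadratic problems. The lower bound also does not cover randomized algorithms, algorithms that receive second derivatives, or subproblems that depend nonlinearly on the unknown constraints, such as the augmented Lagrangian of [Murtagh, Saunders, 82].
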